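\documentclass{amsart}
\newtheorem{prop}{Proposition}
\newtheorem{lem}[prop]{Lemma}
\newcommand{\pk}[1]{\boldsymbol{P}\{#1\}}
\newcommand{\pb}[1]{\boldsymbol{P}\Bigl\{#1\Bigr\}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\ve}{\varepsilon}
\newcommand{\pax}{p_{a,\delta,\eta;x}}
\newcommand{\QED}{\hfill$\Box$\medskip}
\newcommand{\proofprop}[1]{\noindent\textsc{Proof of Proposition} \ref{#1}.}

\begin{document}
\title[A Short Proof of Tail Asymptotics for Scale Mixtures]{A Short Proof of Hashorva's Tail Asymptotics for Bivariate Scale Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider $(X,Y)=(RU_1,RU_2)$, where $R>0$ is unbounded, independent of $(U_1,U_2)$, and in the Gumbel max-domain of attraction. Hashorva found the exact asymptotics of the joint survivor probability near the ray through $(1,a)$ when $U_1\le 1$ and $(U_1,U_2)$ satisfies a regular variation condition at $(1,a)$. We give a short proof of this result from the definitions. It consists of a doubling inequality for the tail of $R$, a geometric series and a Riemann sum. The proof needs only $\min(U_1,U_2/a)\le 1$ in place of $U_1\le1$. As a consequence it also yields Hashorva's expansions for the functional dependence model, under an added separation condition which cannot be omitted.
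\end{abstract}

\maketitle

\section{Introduction}
A bivariate scale mixture is a random vector of the form
\begin{equation}\label{eq:S}
(X,Y)=(RU_1,RU_2),
\end{equation}
with a radius $R>0$ independent of $(U_1,U_2)$. Gaussian, elliptical and Dirichlet vectors are the standard examples. We write $F$ for the distribution function of $R$ and $\Fb:=1-F$. In this paper $F\in GMDA(w)$ means that $F$ has an infinite upper endpoint and lies in the Gumbel max-domain of attraction with scaling function $w>0$, that is,
\begin{equation}\label{eq:gumbel}
q_x(t):=\frac{\Fb(x+t/w(x))}{\Fb(x)}\to e^{-t},\qquad x\to\infty,\quad t\in\mathbb{R}.
\end{equation}
Put $v(x):=xw(x)$, and let $f\sim g$ stand for $f/g\to1$.

The main result of Hashorva (2012), Proposition 1 there, gives the exact asymptotics of
\[
\pax:=\pk{X>x[1+\delta/v(x)],\ Y>ax[1+\eta/v(x)]},\qquad \delta,\eta\ge0,
\]
when $F\in GMDA(w)$, $U_1\in(0,1]$, and $(U_1,U_2)$ satisfies a regular variation condition at $(1,a)$. The case $\delta=\eta=0$ concerns the tail of the single product $R\min(U_1,U_2/a)$. For such products see Berman (1983), Foug\`eres and Soulier (2010), and Theorem 3.1 of Hashorva, Pakes and Tang (2010).

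Conditioning on $R$ turns $\pax$ into an integral whose limit is easy to guess. The difficulty is to show that large values of $w(x)(R-x)$ do not contribute. Hashorva (2012) first removes the range $R>cx$, $c>1$, by a tail property due to Davis and Resnick (1988). He treats the remaining range with Potter's bounds and two lemmas from Hashorva (2007). For related polar models, Foug\`eres and Soulier (2010) and Barbe and Seifert (2013) also separate a far range from an intermediate one. They rely on polynomial bounds for $q_x$, which the latter paper combines with Potter's bounds. Polynomial bounds of this kind are usually derived from the representation theorem of Balkema and de Haan (1972).

We replace these tools by one observation. Given $\theta\in(0,1)$, for all large $x$ and all $d>0$,
\begin{equation}\label{eq:key}
\Fb(x+d)\le\theta^2\,\Fb(x)\quad\Longrightarrow\quad \Fb(x+2d)\le\theta\,\Fb(x+d).
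\end{equation}
This follows by applying \eqref{eq:gumbel} at the midpoint $x+d$, once to the left and once to the right. It bounds the whole tail of the integral by a single geometric series. The remaining part is a Riemann sum, since the integrand is monotone. No representation theorem, uniform convergence theorem, Potter bound or regularity property of $w$ is used, and all $\delta,\eta\ge0$ are treated at once.

The conditioning on $R$ is taken from Hashorva (2012). Summing over dyadic blocks is a standard device in regular variation, see Bingham et al.\ (1987). Our contribution is the direct derivation of \eqref{eq:key} and its use here, which we have not found in the literature.

Organisation of the paper: Section 2 states the main result. Section 3 gives its consequences for the functional dependence model, for which Hashorva (2012) uses separate arguments. Section 4 contains the proofs. Statements of Hashorva (2012) are quoted from the arXiv version.

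\section{Tail Asymptotics in the Unconstrained Model}
Fix $a\in(0,1]$ and set
\[
U_a:=\min(U_1,U_2/a),\qquad G(u):=\pk{U_a>1-u}.
\]
We assume that $U_a$ has upper endpoint $1$, so that $G(0)=0$ and $G(u)>0$ for $u>0$. For a pair $\delta,\eta\ge0$, the condition at $(1,a)$ is the existence of the finite limits
\begin{equation}\label{eq:xi}
\xi_a(s,\delta,\eta):=\lim_{x\to\infty}
\frac{\pk{U_1>1-(s-\delta)/x,\ U_2>a(1-(s-\eta)/x)}}{G(1/x)},\qquad s>0.
\end{equation}
For $\delta=\eta=0$ the ratio is $G(s/x)/G(1/x)$. Its limit is nondecreasing and multiplicative in $s$ and equals $1$ at $s=1$, so it is a power. Thus in this case \eqref{eq:xi} says that, for some $\gamma\in[0,\infty)$,
\begin{equation}\label{eq:rv}
\lim_{u\downarrow0}\frac{G(su)}{G(u)}=s^\gamma,\qquad s>0.
\end{equation}
In other words, $L_a(u):=u^{-\gamma}G(u)$ is slowly varying at $0$.

\begin{prop}\label{prop:A}
Let $(X,Y)$ be given by \eqref{eq:S} with $F\in GMDA(w)$. Assume that $U_a$ has upper endpoint $1$ and that \eqref{eq:rv} holds. Then for every pair $\delta,\eta\ge0$ satisfying \eqref{eq:xi} we have, as $x\to\infty$,
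\begin{equation}\label{eq:main}
\pax\sim J_{\delta,\eta}\,G(1/v(x))\,\Fb(x)
=J_{\delta,\eta}\,L_a(1/v(x))\,\frac{\Fb(x)}{(v(x))^{\gamma}},
\end{equation}
where
\[
J_{\delta,\eta}:=\int_0^\infty\xi_a(s,\delta,\eta)e^{-s}\,ds\in(0,\infty).
\]
If \eqref{eq:xi} holds for all $\delta,\eta\ge0$, then \eqref{eq:main} is locally uniform in $(\delta,\eta)$.
\end{prop}

\noindent{\bf Remarks:} (a) Proposition 1 of Hashorva (2012) assumes $U_1\in(0,1]$ and \eqref{eq:xi} for all $\delta,\eta\ge0$. Then $U_a\le1$, the positivity of $G$ is implicit in \eqref{eq:xi}, and \eqref{eq:rv} holds. Moreover $\xi_a(s,\delta,\eta)=0$ for $s\le\delta$, so the integral may start at $\delta$, as it does there. Hence Proposition \ref{prop:A} contains that result in full, including the case $\gamma=0$.

(b) The formula printed there has $(v(x))^{-\gamma}$ in the denominator. The sign is a misprint, as the bound $\pax\le\Fb(x)$ and Example 1 of that paper show.

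\section{Tail Asymptotics in the Functional Model}
Now let
\begin{equation}\label{eq:B}
(U_1,U_2)=(I_1W,\ \rho I_1W+I_2z^*(W)),\qquad\rho\in(-1,1).
\end{equation}
Here $z^*:[0,1]\to[0,1]$ is measurable, and $R$, $W\in(0,1)$ and $(I_1,I_2)\in\{-1,1\}^2$ are independent, with $\kappa:=\pk{I_1=I_2=1}>0$. Given $a\in(0,1]$ and $a_\rho\in(1,a/|\rho|)$, write
\[
z(t):=\rho t+z^*(t),\qquad b:=1/a_\rho,\qquad x_*:=a_\rho x.
\]
We impose two conditions, for some $\ve,c>0$.
\begin{itemize}
\item[(B1)] We have $z\le ab$ on $(b,1]$. On $[b-\ve,b+\ve]\subset[0,1]$ the function $z$ is strictly decreasing, and its inverse $z_\ve$ satisfies $z_\ve(ab-u)-b\sim cu$ as $u\downarrow0$.
\item[(B2)] We have $\sup_{b+\ve\le t\le1}z(t)<ab$.
\end{itemize}
The next two statements are Propositions 2 and 3 of Hashorva (2012), with (B2) added.

\begin{prop}\label{prop:B}
Assume \eqref{eq:S}, \eqref{eq:B}, {\rm(B1)}, {\rm(B2)} and $F\in GMDA(w)$. If
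\[
H(u):=\pk{-bu<W-b<cabu}\sim L(u)u^{\gamma_a},\qquad u\downarrow0,
\]
with $\gamma_a\ge0$ and $L$ slowly varying at $0$, then $b$ is the upper endpoint of $U_a$ (so $a_\rho$ is unique) and
\[
\pk{X>x,Y>ax}\sim\kappa\,\Gamma(\gamma_a+1)L(1/v(x_*))\frac{\Fb(x_*)}{(v(x_*))^{\gamma_a}}.
\]
\end{prop}

\begin{prop}\label{prop:C}
Assume \eqref{eq:S}, \eqref{eq:B}, {\rm(B1)}, {\rm(B2)} and $F\in GMDA(w)$. Let $W$ have a density $h$ which is continuous and positive at $b$, and let $z_\ve(ab+u)-b\sim-cu$ as $u\downarrow0$. Then, locally uniformly in $\delta,\eta\ge0$,
\begin{multline*}
\pk{X>x[1+\delta/v(x_*)],\ Y>ax[1+\eta/v(x_*)]}\\
\sim\kappa\,b\,h(b)(1+ca)\exp\Bigl(-\frac{\delta+ca\eta}{1+ca}\Bigr)\frac{\Fb(x_*)}{v(x_*)}.
\end{multline*}
\end{prop}

\noindent{\bf Remark:} Condition (B2) follows from (B1) when $z$ is nonincreasing on $[b,1]$, as in the elliptical and Dirichlet cases. A similar condition appears in Assumption 2 of Barbe and Seifert (2013). Without (B2) both propositions fail, as the following example shows.

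\medskip
\noindent{\bf Example 1.} Let $\rho=0$, $a=1$, $I_1=I_2=1$, and let $W$ be uniform on $(0,1)$. Take $z(t)=1-t$ for $t\le3/4$ and $z(t)=1/2$ for $t>3/4$. All assumptions other than (B2) hold with $a_\rho=2$, $\ve=1/4$ and $c=1$. Both formulas would give $\pk{X>x,Y>x}\sim\Fb(2x)/v(2x)=o(\Fb(2x))$. However,
\[
\pk{X>x,Y>x}\ge\pk{R>2x,\ W>3/4}=\Fb(2x)/4.
\]

\section{Proofs}
\begin{lem}\label{lem:key}
Let $F\in GMDA(w)$ and $\theta\in(0,1)$. There is $x_0$ such that \eqref{eq:key} holds for all $x\ge x_0$ and $d>0$.
\end{lem}

\noindent\textsc{Proof of Lemma} \ref{lem:key}.
Choose $M$ with $\theta^2<e^{-M}<\theta$. By \eqref{eq:gumbel} with $t=-M$ and $t=M$, there is $x_0$ such that
\[
\theta^2\,\Fb(y-M/w(y))<\Fb(y),\qquad \Fb(y+M/w(y))\le\theta\,\Fb(y),\qquad y\ge x_0.
\]
Take $y=x+d$ and suppose that $\Fb(y)\le\theta^2\Fb(y-d)$. The first inequality gives $\Fb(y-M/w(y))<\Fb(y-d)$, so $M/w(y)<d$. The second then gives $\Fb(y+d)\le\theta\Fb(y)$. \QED

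\proofprop{prop:A}
Write $v=v(x)$ and $\xi(s)=\xi_a(s,\delta,\eta)$, with $\xi(0):=0$. For each $t>0$ we have $\Fb(x-t/w(x))\sim e^t\Fb(x)\to0$, so $x-t/w(x)>0$ for large $x$. Hence $v\to\infty$.

Let $\mu_x$ be the law of $w(x)(R-x)$ given $R>x$, so that $\mu_x((s,\infty))=q_x(s)$ for $s\ge0$. Since $U_a\le1$, the event defining $\pax$ forces $R>x$. Conditioning on $R=x(1+s/v)$ gives
\begin{equation}\label{eq:int}
P_x(\delta,\eta):=\frac{\pax}{G(1/v)\Fb(x)}=\int_{(0,\infty)}g_x\,d\mu_x,
\end{equation}
where
\[
g_x(s):=\frac1{G(1/v)}\,\pb{U_1>\frac{v+\delta}{v+s},\ U_2>a\,\frac{v+\eta}{v+s}}\le\frac{G(s/v)}{G(1/v)}.
\]
The function $g_x$ is nondecreasing and $g_x(0)=0$. The probability in its definition is exactly the numerator of \eqref{eq:xi} with $v+s$ in place of $x$. Also $G(1/(v+s))\sim G(1/v)$, by \eqref{eq:rv} and the monotonicity of $G$. Therefore $g_x(s)\to\xi(s)$ for every $s\ge0$. We split the integral at a point $K>0$.

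\smallskip
\emph{The range $s\le K$.} Put $s_j:=jK/N$. The integral of $g_x$ over $(0,K]$ lies between
\[
\sum_{j=1}^N g_x(s_{j-1})[q_x(s_{j-1})-q_x(s_j)]
\quad\text{and}\quad
\sum_{j=1}^N g_x(s_j)[q_x(s_{j-1})-q_x(s_j)].
\]
As $x\to\infty$, these tend to the same sums with $\xi(s)$ and $e^{-s}$ in place of $g_x(s)$ and $q_x(s)$. The two limits enclose $\int_0^K\xi(s)e^{-s}ds$ and differ by at most $\xi(K)K/N$. Since $N$ is arbitrary,
\begin{equation}\label{eq:body}
\int_{(0,K]}g_x\,d\mu_x\to\int_0^K\xi(s)e^{-s}\,ds.
\end{equation}

\emph{The range $s>K$.} The constant $C:=\sup_{u>0}G(2u)/G(u)\ge1$ is finite, because the ratio converges as $u\downarrow0$ and is at most $1/G(u_0)$ for $u\ge u_0$. Let $\theta:=1/(2C)$ and take any $K$ with $e^{-K}<\theta^2$. For large $x$ and all $s\ge K$ we have $q_x(s)\le q_x(K)\le\theta^2$. Lemma \ref{lem:key} with $d=s/w(x)$ then gives $q_x(2s)\le\theta q_x(s)$. Consequently, for $s\ge K$,
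\[
\int_{(s,2s]}g_x\,d\mu_x\le B_x(s):=q_x(s)\frac{G(2s/v)}{G(1/v)},
\qquad B_x(2s)\le\theta C B_x(s)=\tfrac12B_x(s).
\]
Summing over $s=K,2K,4K,\dots$ we obtain
\begin{equation}\label{eq:tail}
\int_{(K,\infty)}g_x\,d\mu_x\le2B_x(K)\to2e^{-K}(2K)^\gamma.
\end{equation}

Letting $K\to\infty$ in \eqref{eq:body} and \eqref{eq:tail} shows that $P_x(\delta,\eta)\to J_{\delta,\eta}$. By \eqref{eq:xi} and \eqref{eq:rv} we have $\xi(s)\le s^\gamma$ for $s>0$, and $\xi(s)\ge(s-m)^\gamma$ for $s>m:=\max(\delta,\eta)$. So $0<J_{\delta,\eta}<\infty$, and \eqref{eq:main} is proved.

\smallskip
\emph{Local uniformity.} Let $d>0$. By \eqref{eq:xi}, $\xi_a(s,\delta+d,\eta+d)$ equals $\xi_a(s-d,\delta,\eta)$ for $s>d$ and vanishes for $s\le d$. Thus $J_{\delta+d,\eta+d}=e^{-d}J_{\delta,\eta}$. Both $P_x$ and $J$ are nonincreasing in each argument. So on the square $[\delta,\delta+d]\times[\eta,\eta+d]$ the ratio $P_x/J$ lies between
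\[
\frac{P_x(\delta+d,\eta+d)}{J_{\delta,\eta}}\to e^{-d}
\qquad\text{and}\qquad
\frac{P_x(\delta,\eta)}{J_{\delta+d,\eta+d}}\to e^{d}.
\]
A compact set is covered by finitely many such squares, and $d$ is arbitrary. \QED

\proofprop{prop:B}
We apply Proposition \ref{prop:A} at the level $x_*$ to the vector $(U_1/b,U_2/b)$. From here on $G$ and $\xi_a$ refer to this vector. If $U_1>b$, then $I_1=1$ and $W>b$, so $U_2\le z(W)\le ab$. Hence $U_a/b\le1$.

Fix real $\sigma,\tau$, and for small $u>0$ consider the event
\[
A_u:=\{U_1>b(1-\sigma u),\ U_2>ab(1-\tau u)\}.
\]
The first inequality forces $I_1=1$ and $W>b-\ve$. The second excludes $I_2=-1$, for then $U_2\le|\rho|<ab$. By (B2) it also excludes $W\ge b+\ve$. Therefore
\begin{equation}\label{eq:Au}
\pk{A_u}=\kappa\,\pk{b(1-\sigma u)<W<z_\ve(ab(1-\tau u))}
\end{equation}
whenever $z_\ve(ab(1-\tau u))$ is defined. By (B1) this is so for $\tau>0$ and small $u$.

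Take $\sigma=\tau=1$. For each $\lambda>1$, (B1) and \eqref{eq:Au} give $H(u/\lambda)\le G(u)/\kappa\le H(\lambda u)$ for small $u$. Letting $u\downarrow0$ and then $\lambda\downarrow1$ shows that $G\sim\kappa H$. So $U_a/b$ has upper endpoint $1$, and \eqref{eq:rv} holds with $\gamma=\gamma_a$. The claim is now \eqref{eq:main} with $J_{0,0}=\Gamma(\gamma_a+1)$. \QED

\proofprop{prop:C}
We use the same rescaled vector. For small $u>0$ we have $z_\ve(ab+u)<b<z_\ve(ab-u)$, whence $z(b)=ab$. Thus $z_\ve(ab(1-\tau u))=b+cab\tau u+o(u)$ for every real $\tau$. With $t_+:=\max(t,0)$, formula \eqref{eq:Au} becomes
\[
\pk{A_u}=\kappa\,b\,h(b)(\sigma+ca\tau)_+\,u+o(u).
\]
The choices $(\sigma,\tau)=(1,1)$ and $(\sigma,\tau)=(s-\delta,s-\eta)$ give
\[
G(u)\sim\kappa\,b\,h(b)(1+ca)u,\qquad
\xi_a(s,\delta,\eta)=\Bigl(s-\frac{\delta+ca\eta}{1+ca}\Bigr)_+.
\]
Hence $J_{\delta,\eta}=\exp(-(\delta+ca\eta)/(1+ca))$, and Proposition \ref{prop:A} gives the claim. \QED

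\begin{thebibliography}{9}
\bibitem{BdH} Balkema, A.A., and de Haan, L. (1972) On R. von Mises' condition for the domain of attraction of $\exp(-e^{-x})$. \emph{Ann. Math. Statist.} {\bf 43}, 1352--1354.

\bibitem{BS} Barbe, Ph., and Seifert, M.I. (2013) A conditional limit theorem for a bivariate representation of a univariate random variable and conditional extreme values. arXiv:1311.0540.

\bibitem{Be} Berman, S.M. (1983) Sojourns and extremes of Fourier sums and series with random coefficients. \emph{Stochastic Process. Appl.} {\bf 15}, 213--238.

\bibitem{BGT} Bingham, N.H., Goldie, C.M., and Teugels, J.L. (1987) \emph{Regular Variation}. Cambridge University Press.

\bibitem{DR} Davis, R.A., and Resnick, S.I. (1988) Extremes of moving averages of random variables from the domain of attraction of the double exponential distribution. \emph{Stochastic Process. Appl.} {\bf 30}, 41--68.

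\bibitem{FS} Foug\`eres, A.-L., and Soulier, P. (2010) Limit conditional distributions for bivariate vectors with polar representation. \emph{Stoch. Models} {\bf 26}, 54--77. arXiv:0904.0580.

\bibitem{H07} Hashorva, E. (2007) Asymptotic properties of type I elliptical random vectors. \emph{Extremes} {\bf 10}, 175--206.

\bibitem{H12} Hashorva, E. (2012) Exact tail asymptotics in bivariate scale mixture models. \emph{Extremes} {\bf 15}, 109--128. arXiv:0904.0966.

\bibitem{HPT} Hashorva, E., Pakes, A.G., and Tang, Q. (2010) Asymptotics of random contractions. \emph{Insurance Math. Econom.} {\bf 47}, 405--414. arXiv:1008.0126.
\end{thebibliography}

\end{document}
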